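# The share of the lot–sizing integrality gap closed by cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what share of the integrality gap of the lot–sizing problem is certain to be closed by cutting planes. Suppose that capacities are constant and that setup costs are positive and within a factor $\rho$ of each other. Then, for every horizon and all demands, production costs and holding costs, one round of $O(n^2)$ suitably lifted bottleneck cover inequalities closes at least $1/(1+\rho)$ of the gap. Mixing inequalities of order at most $r$ close at least $(1-1/r)/\rho$, and all mixing inequalities together close at least $1/\rho$. The first two bounds are tight for these families when $\rho=1$. The third is tight for every $\rho$, even if all valid inequalities with 0–1 production coefficients are added. Without a bound on $\rho$, the share can be exponentially small in the horizon, even for all valid inequalities with a fixed number of distinct production coefficients.

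## 1. Introduction

In the lot–sizing problem, demands over $n$ periods must be met from capacitated production at minimum production, holding and setup cost. The problem is $\mathcal{NP}$–hard (Florian et al. [9]), but polynomially solvable when capacities are constant (Florian and Klein [8]). Its valid inequalities are of interest in both cases because they serve as cuts for multi–item and multi–stage models.

Barany et al. [3] describe the convex hull of the uncapacitated problem. Pochet [14] and Leung et al. [13] derive cuts from intervals of periods. For constant capacities, Pochet and Wolsey [15] give an extended formulation of size $O(n^3)$ and the $(k\ell SI)$ inequalities. In [16] they show that a subclass, now called mixing inequalities (Günlük and Pochet [12]), solves the problem under Wagner–Whitin costs, that is, when producing early never lowers the variable cost. Atamtürk and Muñoz [2] introduce bottleneck cover inequalities, prove that they cut off every fractional vertex of the linear programming (LP) relaxation, and lift them. Atamtürk et al. [1] give related inequalities for path networks.

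Such cuts are judged by the share of the integrality gap that they close. In [2] the lifted covers close about 73% on average, and the authors expect stronger lifting to close more. The worst–case results that we know for lot–sizing concern a different quantity. Carr et al. [7] and Carnes and Shmoys [6] show that cover–type inequalities give at least half of the optimal *value*. This is uninformative when the LP bound is already within 10% of the optimum, as in the experiments of [2]. Closer in spirit are the comparisons of relaxations by Goemans [10] for the traveling salesman problem and by Basu et al. [4] for two–row corner relaxations.

Here we bound the share of the gap itself, for constant capacities. To our knowledge, these are the first horizon–independent guarantees that allow arbitrary production and holding costs. The inequalities that we use belong to known classes; what is new is the analysis of their strength.

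We write $[i,k]$ and $(i,k]$ for intervals of integers, and $y(S)$, $y[i,k]$, $y(i,k]$ for the corresponding sums. Also $t^+:=\max\{t,0\}$ and $\langle t\rangle:=t-\lfloor t\rfloor$. We use the bottleneck flow model of [2], in which inventories are eliminated, time is reversed, and $u_j$ is the demand of the last $j$ periods. With the capacity scaled to one, the feasible set is

$$F:=\{(x,y)\in\{0,1\}^n\times\mathbb R^n_+:\ y[1,j]\le u_j,\ \ y_j\le x_j,\ \ j\in[1,n]\}.$$

Let $LF$ be its LP relaxation. For a set $Q$ let

$$z(Q):=\min\Big\{\sum_{i=1}^n(f_ix_i-c_iy_i):(x,y)\in Q\Big\}.$$

The $f_i$ are the setup costs. The $c_i$ are determined by the production and holding costs and may be any real numbers. Let $\rho:=f_{\max}/f_{\min}$. If $R$ is $LF$ together with a family of cuts, the family *closes a share* $\alpha$ of the gap when

$$z(R)-z(LF)=\alpha\,\big(z(F)-z(LF)\big).$$

The table summarizes the results for constant capacities and positive setup costs.

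| Cuts | Setup costs | Worst–case share |
|---|---|---|
| Lifted covers of Theorem 2 | equal | exactly $1/2$ |
| Lifted covers of Theorem 2 | ratio $\rho$ | between $1/(1+\rho)$ and $1/\rho$ |
| Mixing, order at most $r$ | equal | exactly $1-1/r$ |
| All mixing, or all $(k\ell SI)$ | ratio $\rho$ | exactly $1/\rho$ |
| Covers lifted as in [2] | equal | at most $4/n$, for even $n$ |
| At most $K$ distinct positive coefficients on $y$ | unrestricted | at most $2(K+1)^{-D}$, for $n=4KD+2$ |

Section 2 proves the guarantees. Section 3 treats equal setup costs and explains why varying capacities must be excluded. Section 4 constructs worst–case instances with unequal setup costs, and Section 5 concludes.

## 2. Polyhedral analysis

**Assumptions.** *With $u_0=0$, the data satisfy*

**(A1)** $0\le u_j-u_{j-1}\le1$ *for all* $j\in[1,n]$,

**(A2)** $f_i>0$ *for all* $i\in[1,n]$.

The first is obtained by lowering redundant right–hand sides, which changes neither $F$ nor $LF$. For $(x,y)\in LF$ define the *inventory* $s_j:=u_j-y[1,j]$ and the *waste* $w_i:=x_i-y_i$. Both are nonnegative, and $s_0=0$.

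### 2.1. Lifting bottleneck covers

For $S\subseteq[1,n]$ with largest element $l$, let

$$\sigma_j:=u_j+|S\cap(j,l]|-u_l,\qquad \lambda_i:=\min_{0\le j<i}\sigma_j,\qquad \alpha_i:=(1-\lambda_i)^+,$$

for $j\in[0,l]$ and $i\in[1,l]$. The set $S$ is a *bottleneck cover* if $\lambda_i>0$ for some $i\in S$. The facet–defining covers of [2] satisfy $0<\lambda_l<1$. Their liftings in [2, Section 3.2] are

$$y(S)+\sum_{i\in S}\alpha_i(1-x_i)+\sum_{i\in T}\big(y_i-(\alpha_l+(u_i-u_l)^+)x_i\big)\le u_l, \tag{1}$$

where $T\subseteq[1,n]\setminus S$. Thus a period $i<l$ outside $S$ receives the coefficient of the *last* element of the cover. It can be given the coefficient of the *next* element instead.

**Proposition 1.** *If $\lambda_l\ge0$, the following inequality is valid for $F$:*

$$y[1,l]+\sum_{i\in S}\alpha_i(1-x_i)-\sum_{i\in[1,l]\setminus S}\alpha_ix_i\le u_l. \tag{2}$$

*Proof.* We use the mixing argument of [12, 15]. For $(x,y)\in F$ the number $n_j:=|S\cap(j,l]|-x(j,l]$ is an integer. From $y[1,l]\le u_j+x(j,l]$ we get $n_j\le s_l+\sigma_j$.

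For $0<\theta<1$ let $j(\theta)$ be the first index with $\sigma_j<\theta$; it exists because $\sigma_l=0$. Then $n_{j(\theta)}\le\lfloor s_l+\theta\rfloor$. The set of $\theta$ with $j(\theta)<i$ has measure $\alpha_i$. Hence the terms of (2) other than $y[1,l]$ sum to

$$\int_0^1n_{j(\theta)}\,d\theta\le\int_0^1\lfloor s_l+\theta\rfloor\,d\theta=s_l.\qquad\square$$

Only $O(n^2)$ covers will be needed.

**Definition 1.** *For $0\le k<l\le n$ with $\delta:=\langle u_l-u_k\rangle>0$, let $m:=\lceil u_l-u_k\rceil$ and $S_{kl}:=[1,k]\cup(l-m,l]$.*

**Proposition 2.** *$S_{kl}$ is a bottleneck cover with $\lambda_l\ge0$. On $LF$, its inequality (2) implies*

$$\frac{s_l}{\delta}+\frac{s_k+w(k,l]}{1-\delta}\ge1. \tag{3}$$

*Proof.* By (A1) we have $m\le l-k$, $\sigma_j\ge\sigma_k=1-\delta$ for $j\le l-m$, and $\sigma_j\ge0$ for all $j$. This proves the first claim. It also gives $\alpha_i=\delta$ on $(k,l-m]$ and $\alpha_i\ge\delta$ on $(l-m,l]$. Since $x\le1$, inequality (2) implies $s_l\ge\delta(m-x(k,l])$. Substituting

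$$m-x(k,l]=1-\delta+s_l-s_k-w(k,l]$$

gives (3). □

Inequality (3) is the mixed–integer rounding cut of the interval $(k,l]$; see [13, 14].

*Example 1.* Let $u=(1,1,1.7,2.4)$. Then $S_{04}=\{2,3,4\}$, and (2) is

$$y_1+y_2+y_3+y_4-0.4x_1+0.4(1-x_2)+0.4(1-x_3)+0.7(1-x_4)\le2.4.$$

Inequality (1) with $T=\{1\}$ has $-0.7x_1$ in place of $-0.4x_1$. □

### 2.2. Mixing inequalities

For $k\le l$ let

$$v^l_k:=s_k+w(k,l]=u_k+x(k,l]-y[1,l].$$

Call a nonempty set $I\subseteq[0,n]$ *simple* if the points $u_k$, $k\in I$, are distinct on the circle $\mathbb R/\mathbb Z$. Let $g_k$ be the length of the arc from $u_k$ forward to the next of these points, so that $\sum_{k\in I}g_k=1$. With $l=\max I$, the *mixing inequality of order $|I|$* is

$$\sum_{k\in I}g_kv^l_k\ge\frac12\Big(1-\sum_{k\in I}g_k^2\Big). \tag{4}$$

This is a symmetric way of writing the inequalities of [12, 16]. It has the form $y[1,l]+\nu x\le\nu_0$, and for $I=\{k,l\}$ it is (3).

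For any nonempty $I\subseteq[0,n]$ and $v\ge0$ define

$$\Lambda_I(v):=\int_0^1\min_{k\in I}\big(v_k+\langle\theta-u_k\rangle\big)\,d\theta .$$

**Proposition 3.** *Inequalities (4) are valid for $F$, and*

$$\Lambda_I(v)=\min_{I'\subseteq I\text{ simple}}\ \sum_{k\in I'}\big(g_kv_k+g_k^2/2\big), \tag{5}$$

*where the arc lengths are those of $I'$.*

*Proof.* Using term $k$ on the arc that starts at $u_k$ proves "$\le$" in (5). The integrand is periodic and has slope one between downward jumps. A jump occurs only at a point $u_k$ where the integrand takes the value $v_k$. Choosing one such $k$ per jump gives a set $I'$ that attains equality.

For $(x,y)\in F$, the number $v_k^l+\langle\theta-u_k\rangle$ is nonnegative and congruent to $\theta-y[1,l]$ modulo one. So it is at least $\langle\theta-y[1,l]\rangle$. Hence $\Lambda_I(v^l)\ge1/2$, and (5) gives (4). □

The next two lemmas show that inequalities of low order imply those of every order once the slacks are enlarged by a constant factor.

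**Lemma 1.** *Let $v\ge0$. Suppose that whenever $k,l\in I$ and $\delta=\langle u_l-u_k\rangle>0$, we have $v_l\ge\delta$ or $v_k\ge1-\delta$. Then $\Lambda_I(v)\ge1/2$.*

*Proof.* Let $E(\theta)$ be the integrand of $\Lambda_I(v)$, and let $0<t<1$. Suppose that $E(\theta+t)<t$ and $E(\theta)<1-t$. Then there are $l,k\in I$ with

$$a:=\langle\theta+t-u_l\rangle<t-v_l,\qquad b:=\langle\theta-u_k\rangle<1-t-v_k.$$

The number $t-a+b$ is congruent to $u_l-u_k$ and lies strictly between $v_l$ and $1-v_k$. This contradicts the hypothesis.

Thus, if $\mu(t)$ is the measure of $\{\theta:E(\theta)<t\}$ on the circle, then $\mu(t)+\mu(1-t)\le1$. It follows that $\Lambda_I(v)\ge\int_0^1(1-\mu(t))\,dt\ge1/2$. □

Observe that the hypothesis of Lemma 1 is unchanged when $k$ and $l$ are exchanged.

**Lemma 2.** *Let $v\ge0$ and $r\ge2$. If $\Lambda_{I'}(v)\ge1/2$ for every nonempty $I'\subseteq I$ with $|I'|\le r$, then $\Lambda_I\big(\tfrac r{r-1}v\big)\ge1/2$.*

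*Proof.* For $0<\beta\le1$, the area under $\min_{k\in I}(v_k+\beta\langle\theta-u_k\rangle)$ over one period is $\beta\Lambda_I(v/\beta)$. The epigraph of this function is the union of the cones

$$\{(\theta,h):\ \theta\ge p,\ \ h\ge v_k+\beta(\theta-p)\},\qquad k\in I,\quad p\in u_k+\mathbb Z.$$

We compute the same area along the rays $\{(t+h,h):h\ge0\}$. A ray that enters a cone stays in it, and shearing preserves area. So the area equals the integral, over one period of $t$, of the height at which the ray first enters a cone.

For $\beta=1-1/r$ this height is

$$H(t)=\min_{k\in I,\ p\in u_k+\mathbb Z}\big(p-t+r(v_k+t-p)^+\big).$$

For $\beta=1$ and an index set $I'$ it is

$$H'(t)=\min\{p-t:\ k\in I',\ p\in u_k+\mathbb Z,\ v_k+t\le p\}.$$

Fix $t_0$ and put $t_j=t_0+j/r$ for $j\in[1,r]$. Let $(k_j,p_j)$ attain $H(t_j)$. Put $I'=\{k_1,\dots,k_r\}$ and $e=\max_j(v_{k_j}+t_j-p_j)^+$. For $t_{j-1}-e<t\le t_j-e$ we have $H'(t)\le p_j-t$. Therefore

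$$\frac12\le\Lambda_{I'}(v)\le\frac1r\sum_{j=1}^r(p_j-t_j)+e+\frac1{2r}\le\frac1r\sum_{j=1}^rH(t_j)+\frac1{2r}.$$

Averaging over $t_0$ gives $\int_0^1H\ge\beta/2$ for $\beta=1-1/r$. Hence $\Lambda_I(v/\beta)\ge1/2$. □

*Remark 1.* Lemma 2 is not specific to lot–sizing. Consider the mixing set $\{(s,z)\in\mathbb R_+\times\mathbb Z^m:s+z_i\ge b_i\}$. In the coordinates $v_0=s$ and $v_i=s+z_i-b_i$, its LP relaxation is $v\ge0$. Its convex hull is obtained by adding all mixing inequalities [12], here with $u_0=0$ and $u_i=-b_i$. So those of order at most $r$ close at least $1-1/r$ of the gap for every bounded linear objective. □

### 2.3. The gap as a problem on a circle

By (A2), an optimal vertex of $LF$ has the form $(y^*,y^*)$. Here $y^*$ is a vertex of $\{0\le y\le1:\ y[1,j]\le u_j,\ j\in[1,n]\}$ that maximizes $\sum_i(c_i-f_i)y_i$. Fix such a vertex and let

$$B:=\{j\in[0,n]:y^*[1,j]=u_j\},\qquad\kappa:=\max B.$$

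Let $\eta_j\ge0$ be optimal dual multipliers of the constraints $y[1,j]\le u_j$, with $\eta_0=0$. They vanish outside $B$. With the reduced costs $\bar c_i:=c_i-f_i-\sum_{j\ge i}\eta_j$, the *excess* of the cost of $(x,y)\in LF$ over $z(LF)$ is

$$\Delta(x,y)=\sum_if_iw_i+\sum_{k\in B}\eta_ks_k+\sum_i\bar c_i(y_i^*-y_i). \tag{6}$$

By complementary slackness, every term of the last sum is nonnegative, and $\bar c_i=0$ if $0<y_i^*<1$. In particular,

$$\Delta(x,y)\ge f_{\min}\,w[1,\kappa]+\sum_{k\in B}\eta_ks_k. \tag{7}$$

For integer $x$, the inventory $s_k$ is congruent to $u_k+w[1,k]$. This suggests a group relaxation in the sense of Gomory [11]:

$$\Gamma(\varphi):=\inf\Big\{\varphi\,\omega_\kappa+\sum_{k\in B}\eta_k\langle u_k+\omega_k\rangle:\ (\omega_k)_{k\in B}\text{ nondecreasing},\ \omega_0=0\Big\}.$$

It ignores the bounds on $x$, the nonnegativity of $y$ and the constraints outside $B$. Nevertheless it determines the gap up to the spread of the setup costs.

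**Theorem 1.** *Under (A1) and (A2), $\ \Gamma(f_{\min})\le z(F)-z(LF)\le\Gamma(f_{\max})$.*

*Proof.* For $(x,y)\in F$ take $\omega_k=w[1,k]$. Then $s_k\ge\langle u_k+\omega_k\rangle$, and (7) gives the lower bound. For the upper bound, we convert any feasible $\omega$ into a point of $F$.

*Notation.* Let $i_1<\dots<i_M$ be the indices with $0<y_i^*<1$. Put $i_0=0$, $i_{M+1}=n+1$ and $B_t=B\cap[i_t,i_{t+1}-1]$. We have $0\in B_0$. For $t\ge1$ the set $B_t$ is also nonempty. Otherwise $y^*$ could be perturbed in both directions along $e_{i_t}-e_{i_{t+1}}$, where the $e_i$ are unit vectors and $e_{n+1}=0$.

Let $V_t=y^*_{i_1}+\dots+y^*_{i_t}$. It is congruent to $u_k$ for every $k\in B_t$. Choose $k_t\in B_t$ minimizing $\langle u_k+\omega_k\rangle$, with $k_0=0$. For $t\in[0,M]$ define

$$N_t=\lfloor V_t+\omega_{k_t}\rfloor,\qquad G_t=N_t-\omega_{k_t},\qquad Y_t=\max_{0\le h\le M}\big(G_h-(h-t)^+\big).$$

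*The point.* The increments of $Y$ lie between zero and one. Since $G_h\le V_h\le V_t+(h-t)^+$, we have $G_t\le Y_t\le V_t$; in particular $Y_0=0$. Set $y_{i_t}=Y_t-Y_{t-1}$ for $t\in[1,M]$, set $y_i=y_i^*$ for the other indices, and let $x=\lceil y\rceil$. Then $y[1,j]\le y^*[1,j]$ for all $j$, so $(x,y)\in F$. For $k\in B_t$,

$$s_k=V_t-Y_t\le V_t-G_t\le\langle u_k+\omega_k\rangle.$$

*Its waste.* Call $t$ active if $Y_t>Y_{t-1}$. For active $t$, let $h(t)$ be the largest maximizer in the definition of $Y_t$. A maximizer below $t$ would give $Y_{t-1}\ge Y_t$. So $h(t)$ is the largest maximizer of $G_h-h$ over $h\ge t$, and it is therefore nondecreasing over the active indices. Consequently the numbers

$$Y_t+\omega_{k_{h(t)}}=N_{h(t)}-h(t)+t,\qquad t\text{ active},$$

are strictly increasing positive integers, none exceeding $N_M$. There are thus at most $N_M$ active indices, and

$$w[1,n]\le N_M-Y_M\le N_M-G_M\le\omega_\kappa.$$

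The last sum in (6) vanishes at this point. Hence $\Delta(x,y)\le f_{\max}\,\omega_\kappa+\sum_{k\in B}\eta_k\langle u_k+\omega_k\rangle$. □

We bound $\Gamma$ by rounding with a common random shift, a standard device (see Bertsimas et al. [5]).

**Lemma 3.** *Let $\hat s_k\ge0$ and nondecreasing $\hat W_k$ be given for $k\in B$, with $\hat s_0=\hat W_0=0$. Put $\hat v^l_k=\hat s_k+\hat W_l-\hat W_k$ for $k\le l$. If $\Lambda_{B\cap[0,l]}(\hat v^l)\ge1/2$ for every $l\in B$, then for $\varphi\ge0$*

$$\Gamma(\varphi)\le\varphi\,\hat W_\kappa+\sum_{k\in B}\eta_k\hat s_k.$$

*Proof.* Let $\xi_k=u_k+\hat W_k-\hat s_k$, and draw $\tau$ uniformly with $0\le\tau<1$. For $l\in B$ define

$$\omega_l=\max_k\big(\lfloor\xi_k+\tau\rfloor-u_k\big).$$

Here and below, maxima are over $k\in B\cap[0,l]$. The sequence $\omega$ is nondecreasing and $\omega_0=0$.

Integrate $\max_k(\lfloor\xi_k+\tau\rfloor+\lfloor\theta-u_k\rfloor)$ over $(\tau,\theta)$ in the unit square, in both orders. The floor commutes with maxima and with integer shifts, and $\int_0^1\lfloor t+\theta\rfloor\, d\theta=t$. We obtain

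$$\mathbb E\,\omega_l=\int_0^1\max_k\big(\xi_k+\lfloor\theta-u_k\rfloor\big)\,d\theta=\hat W_l+\frac12-\Lambda_{B\cap[0,l]}(\hat v^l)\le\hat W_l.$$

The number $u_l+\omega_l-\lfloor\xi_l+\tau\rfloor$ is nonnegative, so it is at least $\langle u_l+\omega_l\rangle$. Its expectation is at most $u_l+\hat W_l-\xi_l=\hat s_l$. Taking the expectation of the objective of $\Gamma$ completes the proof. □

### 2.4. The share closed

**Theorem 2.** *Let capacities be constant and setup costs positive with ratio $\rho$. Take any optimal vertex of $LF$. Add inequality (2) for $S_{kl}$, for all $k<l$ in $B$ with $u_l-u_k\notin\mathbb Z$. Each of these inequalities cuts off the vertex, and together they close at least $1/(1+\rho)$ of the gap.*

*Proof.* At the vertex the left–hand side of (3) is zero, which proves the first claim.

Let $(x,y)\in LF$ satisfy the cuts. Put

$$\hat s_k=(1+\rho)s_k,\qquad\hat W_k=\frac{1+\rho}{\rho}\,w[1,k].$$

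Let $k<k'\le l$ belong to $B$, with $\delta=\langle u_{k'}-u_k\rangle>0$. By (3),

$$\frac{s_{k'}}\delta\ge\frac1{1+\rho}\qquad\text{or}\qquad\frac{s_k+w(k,k']}{1-\delta}\ge\frac\rho{1+\rho}.$$

In the first case $\hat v^l_{k'}\ge\delta$. In the second, $\hat v^l_k\ge1-\delta$ because $\rho\ge1$. So Lemma 1 supplies the hypothesis of Lemma 3. By Theorem 1, Lemma 3 and (7),

$$z(F)-z(LF)\le f_{\max}\hat W_\kappa+\sum_{k\in B}\eta_k\hat s_k\le(1+\rho)\,\Delta(x,y).\qquad\square$$

**Theorem 3.** *Let capacities be constant and setup costs positive with ratio $\rho$.*

1. *The mixing inequalities (4) close at least $1/\rho$ of the gap.*
2. *For $r\ge2$, those of order at most $r$ close at least $(1-1/r)/\rho$ of the gap.*

*In both cases the inequalities with $I\subseteq B$ suffice.*

*Proof.* Let $(x,y)\in LF$ satisfy the cuts. Since $v_k^l$ is nondecreasing in $l$, identity (5) gives $\Lambda_I(v^l)\ge1/2$ for all $l\in B$ and nonempty $I\subseteq B\cap[0,l]$, with the restriction $|I|\le r$ in part 2.

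Let $\gamma=1$ in part 1 and $\gamma=r/(r-1)$ in part 2. Then $\hat s_k=\gamma s_k$ and $\hat W_k=\gamma w[1,k]$ satisfy the hypothesis of Lemma 3; in part 2 this follows from Lemma 2. Theorem 1 and (7) give $z(F)-z(LF)\le\gamma\rho\,\Delta(x,y)$. □

## 3. Special cases

### 3.1. Equal setup costs

When $\rho=1$, Theorem 1 is an exact formula for the gap. Theorem 3 shows that the mixing inequalities then solve the problem *without* the Wagner–Whitin condition of [16]. This carries over to larger models.

**Corollary 1.** *Consider a multi–item model in which every item has a constant capacity and a time–invariant positive setup cost. Suppose that the linking constraints involve only production and inventory variables. Then the mixing inequalities give the same LP bound as the convex hulls of the single–item sets.*

*Proof.* For one item, let $R$ be $LF$ with all inequalities (4). For $Q=R$ and $Q=conv(F)$, the function $\psi_Q(y)=\min\{x[1,n]:(x,y)\in Q\}$ is polyhedral and convex. By Theorem 3 with $f\equiv1$, the two functions have the same conjugate, so they are equal. The setup variables of the item affect the bound only through $\psi_Q$. □

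**Theorem 4.** *For constant capacities and equal positive setup costs, the worst–case share of the mixing inequalities of order at most $r\ge2$ is exactly $1-1/r$. The worst–case share of the inequalities (2) for the covers $S_{kl}$ is exactly $1/2$.*

*Proof.* The lower bounds are Theorems 2 and 3. For the upper bounds, let $q$ be a multiple of $2r$ and take

$$n=q^3,\qquad u_j=j/q,\qquad f_i=1,\qquad c_i=1+(n-i+1)/q.$$

The excess is $\Delta=w[1,n]+\frac1q\sum_js_j$.

Take a point of $F$ and split the horizon into $q^2$ windows of $q$ periods. Let $W$ be the waste before a window and $\omega$ the waste in it. In the window, the numbers $b_j=\langle u_j+W\rangle$ are spaced $1/q$ apart and sum to at least $(q-1)/2$. We have $s_j\ge b_j$ unless $b_j\ge1-\omega$, which happens at most $q\omega+1$ times. So the window contributes at least

$$\omega+\frac1q\Big(\frac{q-1}2-q\omega-1\Big)=\frac{q-3}{2q},$$

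and the gap is at least $q(q-3)/2$.

Now let $\beta=(r-1)/(2r)$. Set $(x_i,y_i)=(1,0)$ for $i\le\beta q$ and $x_i=y_i=1/q$ afterwards. This point lies in $LF$ and has excess at most $\beta(q+q^2)$. It satisfies every inequality (4) with $|I|\le r$:

- If $l\ge\beta q$, then every $v^l_k\ge\beta$, while the right–hand side is at most $\beta$.
- If $l<\beta q$, then $v_k^l\ge1$ for $k<l$, so the left–hand side is at least $1-g_l\ge(1-g_l^2)/2$.

Letting $q\to\infty$ bounds the share by $2\beta=1-1/r$.

In this instance, the cover $S_{kl}$ has $\sigma_j\ge1$ for $j<k$ and $\sigma_j\ge1-\delta$ for $k\le j<l$. So its inequality (2) coincides with (3), and the case $r=2$ proves the second claim. □

The change from (1) to (2) is essential for Theorem 2.

**Proposition 4.** *For every even $n$ there is an instance with constant capacities and equal setup costs in which all inequalities (1) with $0<\lambda_l<1$ together close at most $4/n$ of the gap.*

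*Proof.* Let $n=2N$ and $\epsilon=1/n$. Take $u_j=1$ for $j\in[1,N]$, $u_{N+t}=1+t-t\epsilon$ for $t\in[1,N]$, $f_i=1$ and $c_i=2$. The excess is $\Delta=w[1,n]+s_n$. On $F$, the difference $s_n-w[1,n]$ is congruent to $1/2$, so the gap is at least $1/2$.

Consider the point with $x_i=y_i=\epsilon$ for $i\le N$ and $x_i=y_i=1$ for $i>N$. It lies in $LF$ and has excess zero. Take an inequality (1) with $0<\lambda_l<1$. If $l\le N$, all $\sigma_j$ would be integers; hence $l=N+t$ with $t\ge1$. From $\sigma_N>0$ we get $(N,l]\subseteq S$. From $\sigma_0>0$ we get $g:=|S\cap[1,N]|\ge1$. Thus $\lambda_l=\epsilon$, and the terms of $T$ beyond $l$ are nonpositive.

If $g\ge2$, then $\alpha_i=0$ on $S\cap[1,N]$, and the left–hand side is at most $t+1/2\le u_l$. If $g=1$, the single coefficient there is $1-t\epsilon$, and the left–hand side is at most

$$t+\epsilon+(1-t\epsilon)(1-\epsilon)+\epsilon/2\le u_l+\epsilon.$$

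Each of these inequalities contains $y_{N+1}$ with coefficient one. Lowering $y_{N+1}$ by $\epsilon$ therefore satisfies all of them, at an excess of $2\epsilon$. □

### 3.2. Varying capacities

No comparable guarantee is possible for arbitrary capacities $y_i\le a_ix_i$.

**Proposition 5.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial–time computable lower bound closes a positive share of every nonzero gap, even if setup costs are equal.*

*Proof.* Take a subset sum instance with $0<a_i\le U\le a[1,n]$. Let $u_j=\min\{U,a[1,j]\}$, $f_i=1$ and $c_i=1+1/a_i$. The objective is $\sum_i(x_i-y_i/a_i)-y[1,n]$, with LP value $-U$. An integer point attains $-U$ exactly when some subset sums to $U$. A bound of the stated kind would exceed $-U$ exactly when no subset does. □

## 4. Unequal setup costs

We return to constant capacities and show that the dependence on $\rho$ cannot be avoided. Let $R_K$ be the set of points that satisfy every valid inequality $\mu y+\nu x\le\nu_0$ for $F$ in which $\mu$ has at most $K$ distinct positive entries. The coefficients $\nu$ are unrestricted. Already $R_1$ satisfies the constraints of $LF$, inequalities (1), (2) and (4), and all $(k\ell SI)$ inequalities.

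Since $F$ is closed under decreasing $y$, replacing $\mu$ by $\mu^+$ preserves validity. So, to show that a point with $y\ge0$ lies in $R_K$, it suffices to consider $\mu\ge0$.

Both results below use one construction. Let $n=2m$ and $\frac12\ge\epsilon_1\ge\dots\ge\epsilon_{m+1}>0$. Put

$$u_{2t-1}=t-\epsilon_t\quad(t\le m),\qquad u_{2t}=t\quad(t<m),\qquad u_{2m}=m-\epsilon_{m+1},$$

$$f_{2t-1}=1/\epsilon_t,\qquad f_{2t}=1/\epsilon_{m+1},\qquad c_i=f_i+2\,|\{t\in[1,m]:2t\ge i\}|.$$

The excess is $\Delta=\sum_if_iw_i+2\sum_ts_{2t}$.

**Lemma 4.** *The gap of this instance is at least one.*

*Proof.* Let $(x,y)\in F$. If some $s_{2t}\ge1/2$, then $\Delta\ge1$. Otherwise $x[1,2t]\ge t$ for all $t$.

If no odd period has a setup, at least $\epsilon_{m+1}$ is wasted in even periods, which costs at least one. If $2t-1$ is the first odd period with a setup, then $x[1,2t-1]\ge t$ and so $w[1,2t-1]\ge\epsilon_t$. This waste occurs in period $2t-1$ or in even periods, at a unit cost of at least $1/\epsilon_t$. □

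**Lemma 5.** *Let $x_{2t-1}=q_t$ and $x_{2t}=1-q_t$. Let $(\pi_1,\dots,\pi_{m+1})$ be a probability vector with $\pi_t\le q_t\le\pi[1,t]$ for $t\in[1,m]$. Define*

$$w^\pi_{2t-1}=\pi_t\epsilon_t\quad(t\le m),\qquad w^\pi_{2m}=\pi_{m+1}\epsilon_{m+1},$$

*and $w^\pi_i=0$ elsewhere. Then $(x,x-w^\pi)\in conv(F)$.*

*Proof.* Draw $t^*$ from $\pi$, and set up exactly one period of each pair $\{2t-1,2t\}$. For $t<t^*$ choose the even period. For $t=t^*$ choose the odd period. For $t>t^*$ choose the odd period with probability $(q_t-\pi_t)/\pi[1,t-1]$.

Produce at capacity, except that $\epsilon_{t^*}$ is wasted in period $\min\{2t^*-1,2m\}$. The resulting point is feasible because the $\epsilon_t$ are nonincreasing. Its expectation is $(x,x-w^\pi)$. □

It follows that $(x,x-w)$ satisfies a valid inequality $\mu y+\nu x\le\nu_0$ whenever $\mu w^\pi\le\mu w$ for some $\pi$ as in Lemma 5. Also, since $x[1,2t]=t$, its excess satisfies

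$$\Delta\le\sum_if_iw_i+2m\,w[1,n]. \tag{8}$$

**Theorem 5.** *Let $\rho\ge1$. Over constant–capacity instances with positive setup costs of ratio $\rho$, the worst–case share closed by $R_1$ is exactly $1/\rho$. The same holds for the mixing inequalities and for the $(k\ell SI)$ inequalities.*

*Proof.* The lower bound is Theorem 3. For the upper bound let $m$ be large, and take $\epsilon_{m+1}=\epsilon:=m^{-2}$ and $\epsilon_t=\rho\epsilon$ for $t\le m$. The setup cost ratio is $\rho$. Put $q_t=1/m$,

$$w_1=\rho\epsilon/m,\qquad w_{2t-1}=\epsilon/m\quad(t\ge2),$$

and waste nothing in even periods. Then $y=x-w\ge0$.

Consider a valid inequality with $\mu\in\{0,1\}^n$; this covers $K=1$ after scaling. Let $A=\{t\in[2,m]:\mu_{2t-1}=1\}$. Take $\pi_t=0$ for $t\in A$, $\pi_t=1/m$ for the other $t\le m$, and $\pi_{m+1}=|A|/m$. Lemma 5 applies because $\pi_1=1/m$. Moreover,

$$\mu w^\pi\le\mu_1\rho\epsilon/m+|A|\epsilon/m=\mu w.$$

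So $(x,y)\in R_1$. By (8), its excess is at most

$$\frac{m-1+\rho}{m\rho}+\frac{2(m-1+\rho)}{m^2},$$

which tends to $1/\rho$. Lemma 4 completes the proof. □

**Theorem 6.** *For all positive integers $K$ and $D$ there is a constant–capacity instance with $n=4KD+2$ periods, and data of polynomial encoding length, in which $R_K$ closes at most $2(K+1)^{-D}$ of the gap. The setup cost ratio of these instances is unbounded.*

*Proof.* Let $m=2KD+1$, $q=(K+1)^{-D}$, $\gamma=q/(5m)$ and $\epsilon_t=\gamma^t$. Put $q_1=q$. Split $[2,m]$ into $D$ consecutive groups of size $2K$, and put $q_t=q(K+1)^{g-1}$ in group $g$. Let

$$w_1=q\gamma+\gamma^2,\qquad w_{2t-1}=\gamma^{t+1}\quad(t\ge2),$$

with no waste in even periods. Then $y=x-w\ge0$, $\sum_if_iw_i=q+m\gamma$ and $w[1,n]\le2\gamma$. By (8), the excess is at most $q+5m\gamma=2q$. In view of Lemma 4, it remains to show that $(x,y)\in R_K$.

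Take a valid inequality in which $\mu\ge0$ has at most $K$ distinct positive entries. Call $t\in[2,m]$ a *record* if $\mu_{2t-1}>\mu_{2h-1}$ for all $h<t$. There are at most $K$ records. Define $\pi$ in increasing order of $t\in[1,m]$ by

$$\pi_t=0\ \text{ if $t$ is a record},\qquad \pi_t=\min\{q_t,\,1-\pi[1,t-1]\}\ \text{ otherwise}.$$

Each group contains at least $K$ indices that are not records. By induction, the mass assigned by the end of group $g$ is at least $q(K+1)^g$. Hence $q_t\le\pi[1,t]$ for all $t$, and $\pi[1,m]=1$. Lemma 5 applies with $\pi_{m+1}=0$.

Assign every $t\ge2$ that is not a record to some $h<t$ with $\mu_{2h-1}\ge\mu_{2t-1}$. The terms $\mu_{2t-1}\pi_t\gamma^t$ assigned to $h$ sum to at most $\mu_{2h-1}\gamma^{h+1}$. Therefore

$$\mu w^\pi\le\mu_1q\gamma+\sum_{h=1}^m\mu_{2h-1}\gamma^{h+1}=\mu w.\qquad\square$$

*Remark 2.* With $K=1$, all $(k\ell SI)$ inequalities together may close no more than $2^{-(n-6)/4}$ of the gap. With $D=1$, all valid inequalities with at most $(n-2)/4$ distinct positive production coefficients may close no more than $8/n$. Atamtürk and Muñoz [2, Section 5] report evidence of facets outside the $(k\ell SI)$ class. Theorem 6 shows that such facets can account for almost the entire gap. It also shows that any family guaranteeing a constant share for all objectives must contain inequalities with $\Omega(n)$ distinct production coefficients. □

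## 5. Conclusions

For constant capacities, the spread of the setup costs governs the worst–case strength of the classical lot–sizing cuts. When the spread is bounded, one round of lifted bottleneck covers closes a fixed share of the gap, whatever the horizon, the demands and the other costs. Mixing inequalities close exactly $1/\rho$ in the worst case. When the spread is unbounded, even much larger families may close almost nothing. Proposition 4 and Theorem 2 confirm the expectation in [2] that stronger lifting matters: for equal setup costs, it raises the worst–case share from at most $4/n$ to at least $1/2$.

The setup costs in the experiments of [2] have $\rho\le11/9$. For this ratio, Theorems 2 and 3 guarantee 45% and about 82%. The capacities in those experiments vary, however, so the theorems do not apply to those instances. By Proposition 5, a guarantee for varying capacities needs further assumptions, such as random data.

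We have not determined the exact worst–case share of the covers $S_{kl}$ for $\rho>1$, nor that of the full family (2). Extensions to backlogging and to inventory bounds are also open.

## References

1. Atamtürk, A., Küçükyavuz, S., Tezel, B.: Path cover and path pack inequalities for the capacitated fixed–charge network flow problem. SIAM J. Optim. **27**, 1943–1976 (2017)
2. Atamtürk, A., Muñoz, J.C.: A study of the lot–sizing polytope. Math. Program. **99**, 443–465 (2004)
3. Barany, I., Van Roy, T.J., Wolsey, L.A.: Uncapacitated lot sizing: The convex hull of solutions. Math. Program. Study **22**, 32–43 (1984)
4. Basu, A., Bonami, P., Cornuéjols, G., Margot, F.: On the relative strength of split, triangle and quadrilateral cuts. Math. Program. **126**, 281–314 (2011)
5. Bertsimas, D., Teo, C., Vohra, R.: On dependent randomized rounding algorithms. Oper. Res. Lett. **24**, 105–114 (1999)
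6. Carnes, T., Shmoys, D.B.: Primal–dual schema for capacitated covering problems. Math. Program. **153**, 289–308 (2015)
7. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proc. 11th ACM–SIAM Symposium on Discrete Algorithms, 106–115 (2000)
8. Florian, M., Klein, M.: Deterministic production planning with concave costs and capacity constraints. Manage. Sci. **18**, 12–20 (1971)
9. Florian, M., Lenstra, J.K., Rinnooy Kan, A.H.G.: Deterministic production planning: Algorithms and complexity. Manage. Sci. **26**, 669–679 (1980)
10. Goemans, M.X.: Worst–case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)
11. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. **2**, 451–558 (1969)
12. Günlük, O., Pochet, Y.: Mixing mixed–integer inequalities. Math. Program. **90**, 429–457 (2001)
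13. Leung, J.M.Y., Magnanti, T.L., Vachani, R.: Facets and algorithms for capacitated lot sizing. Math. Program. **45**, 331–359 (1989)
14. Pochet, Y.: Valid inequalities and separation for capacitated economic lot sizing. Oper. Res. Lett. **7**, 109–115 (1988)
15. Pochet, Y., Wolsey, L.A.: Lot–sizing with constant batches: Formulation and valid inequalities. Math. Oper. Res. **18**, 767–785 (1993)
16. Pochet, Y., Wolsey, L.A.: Polyhedra for lot–sizing with Wagner–Whitin costs. Math. Program. **67**, 297–323 (1994)
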